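# THE EFFICIENCY BOUND FOR CONVEX MIXTURES IMPUTATION WITH $k$ DONORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Convex mixtures imputation combines a kernel average with an average of $k$ neighbors, using the response probability as the mixing weight. We ask how much variance must be paid for the $k$-donor component. Among local imputations whose weights do not depend on the responses, we obtain an explicit variance bound and a convolution theorem for every $k$ and every mixing weight. The bound is attained whenever consistent nonnegative weights giving an efficient estimator are available. Sufficient conditions in dimension $d$ are a regression function of Sobolev smoothness above $d/2$, a bounded conditional variance, and an integrable inverse response probability. When both components may be chosen, mixing by the response probability permits full efficiency with a single donor, and it is the least concave function of that probability that always does so. Without mixing, $k$ donors permit full efficiency exactly when the response odds, wherever the conditional variance is positive, are at most $k-1$, infinite, or equal to $k-1+1/a$ for a positive integer $a$. The unavoidable relative loss never exceeds $1/\{4k(k+1)\}$.

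*Key words and phrases:* Convex mixtures estimation, convolution theorem, fractional hot deck, matching, missing at random, semiparametric efficiency.

## 1. Introduction

A missing response is often filled in from a few respondents, called donors. This keeps every imputed value traceable to a few records. The usual estimators of this kind, however, have larger variance than those that average over many respondents. This paper determines how much of the difference is caused by the limit on the number of donors.

We first recall the estimators that suggest the question. Let $(X_i,Y_i,\delta_i)$, $i=1,\ldots,n$, be a random sample with $X_i\in\mathbb R^d$, in which $O_i=(X_i,\delta_i,\delta_iY_i)$ is observed. Responses are missing at random:
$$P(\delta=1\mid X,Y)=p(X). \tag{1.1}$$
Write $m(x)=E(Y\mid X=x)$, $\sigma^2(x)=Var(Y\mid X=x)$ and $\varepsilon=Y-m(X)$. The efficient influence function for $\mu=EY$ and its variance are (Hahn (1998))
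$$\varphi(O)=m(X)-\mu+\frac{\delta\varepsilon}{p(X)},\qquad \sigma^2_{\rm eff}=Var\{m(X)\}+E\left\{\frac{\sigma^2(X)}{p(X)}\right\}. \tag{1.2}$$

Under regularity conditions, kernel regression (KR) imputation attains $\sigma^2_{\rm eff}$ (Cheng (1994)), whereas $k$-nearest neighbor ($k$-NN) imputation with fixed $k$ does not. For a scalar covariate, the excess variance found by Abadie and Imbens (2006) is
$$\frac1{2k}E\left[\sigma^2(X)\left\{\frac1{p(X)}-p(X)\right\}\right]; \tag{1.3}$$
Chen and Han (2024) treat general $d$. Ning, Liou and Cheng (2019) proposed the convex mixtures (CM) imputation
$$\hat m_{CM}(X_i)=w_i\hat m_{KR}(X_i)+(1-w_i)\hat m_{kNN}(X_i), \tag{1.4}$$
where $w_i$ estimates $p(X_i)$. For CM and its variants they report asymptotic variances that exceed $\sigma^2_{\rm eff}$ by terms of order $1/k$. Their $k$-NN constant differs from (1.3), and none of our proofs uses either formula.

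Form (1.4) requires that a share $1-w_i$ of each imputed value come from $k$ donors. Does this requirement itself force a loss? How large must the unrestricted share be for the loss to disappear, and is there anything special about the share $p(X_i)$?

Several ways of reducing the loss are known. Lin, Ding and Han (2023) obtain efficiency for bias-corrected matching by letting $k\to\infty$. Wang and Zubizarreta (2023) study the efficiency of matching for balance, where an integer program maximizes the number of matches. Hui and Chan (2026) improve on $k$-NN by attaching unused donors to recipients. None of these keeps the number of donors bounded.

The closest work for a bounded number concerns fixed imputation classes. There, Kalton and Kish (1984) reduce variance by using donors as evenly as possible and by splitting recipients into equal fractions; see also Kim and Fuller (2004). Balanced imputation (Chauvet, Deville and Haziza (2011)) removes the imputation variance of a given item by selecting donors according to its observed residuals. We consider weights that do not use the responses, as in (1.4), so that they can serve all items that are missing together. To our knowledge, no sharp efficiency bound has been given for this class.

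Section 2 gives the bound, an imputation attaining it, and the critical mixing weight. Section 3 evaluates the bound in the two designs of Ning, Liou and Cheng (2019). Section 4 shows that, under strict overlap and the sufficient conditions in the abstract, a fixed number of matches is enough to estimate an average treatment effect efficiently. Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. Efficiency of Convex Mixtures

Let $\mathcal R=\{j:\delta_j=1\}$ be the donors and $\mathcal N=\{i:\delta_i=0\}$ the recipients. We ignore the event $\mathcal R=\emptyset$, whose probability tends to zero. Let $\mathcal F_n$ be generated by all $(X_i,\delta_i)$ and by any independent randomization.

A *$k$-donor mixture* with mixing weights $\lambda_i\in[0,1]$ imputes $\sum_{j\in\mathcal R}c_{ij}Y_j$ to recipient $i$, where
$$c_{ij}=\lambda_i\gamma_{ij}+(1-\lambda_i)\alpha_{ij}. \tag{2.1}$$
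Here $\gamma_{i\cdot}$ and $\alpha_{i\cdot}$ are probability vectors on $\mathcal R$, the vector $\alpha_{i\cdot}$ has at most $k$ nonzero entries, and all weights are $\mathcal F_n$-measurable. Equivalently, the $k$ largest entries of $c_{i\cdot}$ sum to at least $1-\lambda_i$. A row of this form therefore keeps the form when $\lambda_i$ is increased. The CM has $\lambda_i=w_i$. Nearest neighbor and hot deck imputations have $\lambda_i=0$.

The estimator of the mean is
$$\hat\mu=\frac1n\sum_{j\in\mathcal R}(1+L_j)Y_j,\qquad L_j=\sum_{i\in\mathcal N}c_{ij}. \tag{2.2}$$
We call $L_j$ the *load* of donor $j$. In view of (1.2), the ideal load is $r(X_j)$, where $r=(1-p)/p$.

### 2.1. One imputation class

Put $q_a=(k-1)a+1$ and $s_a=a/q_a$ for $a=0,1,2,\ldots$, and define the closed set
$$S_k=\{s_0,s_1,s_2,\ldots\}\cup\left[\frac1{k-1},\infty\right), \tag{2.3}$$
omitting the half-line when $k=1$. Thus $S_1$ consists of the nonnegative integers, and $S_2=\{0,\frac12,\frac23,\frac34,\ldots\}\cup[1,\infty)$.

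For $r\in S_k$, set $\psi_k(r,\lambda)=0$. For any other $r>0$, let $s_-<r<s_+$ be the adjacent points of $S_k$, and set
$$\psi_k(r,\lambda)=\frac{r-s_-}{s_+-r}\,\big[\max\{(1-\lambda)s_+-r,\,0\}\big]^2. \tag{2.4}$$
Since $s_{a+1}-s_a=1/(q_aq_{a+1})\le1/k$,
$$\psi_k(r,\lambda)\le\psi_k(r,0)=(r-s_-)(s_+-r)\le\min\left\{{\rm dist}(r,S_k),\frac1{4k^2}\right\}. \tag{2.5}$$
In particular, $\psi_k$ is continuous on $[0,\infty)\times[0,1]$ and $\psi_k(r,\lambda)\le r$.

We represent $\psi_k(r,\lambda)$ as the variance of a random variable $Z$ with mean $r$. If $\psi_k(r,\lambda)=0$, let $Z=r$. Otherwise put
$$\pi=\frac{r-s_-}{s_+-s_-},\qquad u=(1-\lambda)s_+,\qquad \tau=\frac{r-\pi u}{1-\pi}, \tag{2.6}$$
and let $Z$ equal $u$ with probability $\pi$ and $\tau$ with probability $1-\pi$. Then $s_-\le\tau<r<u\le s_+$. In both cases $EZ=r$, $Var(Z)=\psi_k(r,\lambda)$ and $|Z-r|\le1$.

**Theorem 1.** *Consider $n_0\ge0$ recipients and $n_1\ge1$ donors, with $r=n_0/n_1$ and a common mixing weight $\lambda$. Every $k$-donor mixture satisfies*
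$$\frac1{n_1}\sum_j\phi(L_j)\ge E\phi(Z) \tag{2.7}$$
*for every convex $\phi:\mathbb R\to\mathbb R$. There is a $k$-donor mixture whose loads have exactly the distribution of $Z$. In particular, the minimum of $n_1^{-1}\sum_j(1+L_j)^2$ is $(1+r)^2+\psi_k(r,\lambda)$.*

For example, with $k=2$ and $\lambda=0$, two recipients can load three donors equally, using the rows $(\frac23,\frac13,0)$ and $(0,\frac13,\frac23)$. Three recipients cannot load five donors equally, because $3/5\notin S_2$. Unequal fractions matter here: with all fractions equal to $1/k$, constant loads require $kr$ to be an integer.

### 2.2. The lower bound

We now fix $k$ and use the following conditions.

**(S)** $p(X)>0$ almost surely, and $EY^2$ and $E\{\sigma^2(X)/p(X)\}$ are finite.

**(M)** For a Borel function $\lambda:\mathbb R^d\to[0,1]$, $\ n^{-1}\sum_{i\in\mathcal N}|\lambda_i-\lambda(X_i)|=o_p(1)$.

**(L)** For every Borel set $A$, $\ n^{-1}\sum_{i\in\mathcal N}\sum_{j\in\mathcal R}c_{ij}|1_A(X_i)-1_A(X_j)|=o_p(1)$.

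Condition (L) is what we mean by a local imputation. It says that the imputed values would be accurate on average if the response were the noiseless variable $1_A(X)$. This is the approximation property behind the universal consistency of nearest neighbor and kernel regression (Stone (1977); Devroye and Wagner (1980)). No continuity of $p$ or $\sigma^2$ is assumed.

Define
$$\Delta_{k,\lambda}=E\big[\sigma^2(X)\,p(X)\,\psi_k\{r(X),\lambda(X)\}\big]. \tag{2.8}$$
For bounded $g$ with $Eg(X)=0$, let $dP_{n,g}=\{1+n^{-1/2}g(X)\}dP$, and let $\mu_{n,g}$ be the mean of $Y$ under $P_{n,g}$. We call $\hat\mu$ *regular* if $\sqrt n(\hat\mu-\mu_{n,g})$ has a limit law $G$ under $P_{n,g}$ that is the same for all such $g$. Only the covariate law is perturbed, so estimators that are regular in the usual sense are included.

**Theorem 2.** *Suppose that (S) holds and that a sequence of $k$-donor mixtures satisfies (M) and (L).*

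*(i) For every $v<E\{\sigma^2(X)/p(X)\}+\Delta_{k,\lambda}$, we have $P\{nVar(\hat\mu\mid\mathcal F_n)\ge v\}\to1$.*

*(ii) If $\hat\mu$ is regular, then for some probability measure $Q$,*
$$G=N(0,\sigma^2_{\rm eff}+\Delta_{k,\lambda})*Q. \tag{2.9}$$

### 2.3. Attaining the bound

The construction starts from pilot loads that are free of any restriction on the number of donors.

**(P)** The pilot loads $t_j\ge0$, $j\in\mathcal R$, are $\mathcal F_n$-measurable, sum to $|\mathcal N|$, and satisfy
$$\frac1n\sum_{j\in\mathcal R}|t_j-r(X_j)|=o_p(1),\qquad \frac1n\sum_{j\in\mathcal R}(1+t_j)Y_j=\mu+\frac1n\sum_{i=1}^n\varphi(O_i)+o_p(n^{-1/2}).$$

Partition $\mathbb R^d$ into $J$ cells: the dyadic cubes of side $2^{-\ell}$ in $[-\ell,\ell)^d$, and the complement of their union. Let the integers $\ell=\ell_n$ and $b=b_n$ tend to infinity with $Jb^2=o(n)$. Rounding below is the unbiased, sum-preserving pivotal rounding of Deville and Tillé (1998), recalled in Lemma 1 of the Appendix.

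1. Round the $t_j$ to multiples of $1/b$.
2. Among donors with the same cell and the same rounded load, form as many blocks of $b$ donors as possible. The loads of the remaining donors have an integer sum. Round them to integers, and let each such donor be a block. Every block $B$ now has a common load $t_B$, and $N_B=|B|t_B$ is an integer.
3. Allot to each cell as many recipients as the sum of its $N_B$, keeping as many recipients as possible in their own cells. Within a cell, sort the allotted recipients by $\lambda_i$ and give each block a consecutive run of $N_B$ of them. Let $\lambda_B$ be the smallest $\lambda_i$ in the run, or zero if the run is empty.
4. In each block, use the optimal mixture of Theorem 1 with weight $\lambda_B$. Put the donors in uniformly random order, independently across blocks.

Since $\lambda_i\ge\lambda_B$, the result is a $k$-donor mixture with exactly the prescribed weights $\lambda_i$.

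**Theorem 3.** *Under (S), (M) and (P), this mixture satisfies (L), its estimator is regular, and*
$$\sqrt n(\hat\mu-\mu)\to N(0,\sigma^2_{\rm eff}+\Delta_{k,\lambda}) \tag{2.10}$$
*in distribution. If $\Delta_{k,\lambda}=0$, then $\hat\mu$ is asymptotically linear with influence function $\varphi$.*

Pilot loads exist in every dimension. Fix $s>d/2$, and let $\mathcal H$ be the reproducing kernel Hilbert space whose kernel $\kappa$ is one plus the kernel of the Sobolev space $H^s(\mathbb R^d)$.

**(H)** $m$ agrees almost surely with an element of $\mathcal H$, $\sigma^2$ is bounded, and $E\{1/p(X)\}<\infty$.

Condition (H) implies (S). It allows $p$ to jump, to equal one, and to approach zero. Minimize
$$\Big\|\sum_{j\in\mathcal R}t_j\kappa(X_j,\cdot)-\sum_{i\in\mathcal N}\kappa(X_i,\cdot)\Big\|_{\mathcal H}^2+\sum_{j\in\mathcal R}t_j^2 \tag{2.11}$$
over $t_j\ge0$, and rescale the solution to have sum $|\mathcal N|$. Use equal loads if the solution is zero.

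**Proposition 1.** *Under (H), these loads satisfy (P).*

Such kernel balancing weights are studied by Kallus (2020), and their efficiency without sign constraints by Hirshberg, Maleki and Zubizarreta (2019). We include a proof because we need nonnegative loads under exactly (H).

### 2.4. The critical mixing weight

For $0<p\le1$ and $r=(1-p)/p$, define
$$\lambda_k^*(p)=\begin{cases}0,&r\in S_k,\\ 1-r/s_+,&r\notin S_k.\end{cases} \tag{2.12}$$
We say that *efficiency is attainable* if some sequence of $k$-donor mixtures with the given mixing weights satisfies (L) and is regular with limit $N(0,\sigma^2_{\rm eff})$.

**Corollary 1.** *Under (S), (M) and (P), efficiency is attainable if and only if $\lambda(X)\ge\lambda_k^*\{p(X)\}$ almost surely on $\{\sigma^2(X)>0\}$. Moreover:*

*(i) $\lambda_k^*(p)<p$, so $\lambda(x)=p(x)$ suffices for every $k\ge1$;*

*(ii) $\lambda_1^*(p)\to1/j$ as $p\uparrow1/j$, for every $j=1,2,\ldots$;*

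*(iii) for every $k$, the least concave majorant of $\lambda_k^*$ on $(0,1)$ is the function $p\mapsto p$.*

The weight in (1.4) was introduced to balance bias and variance. Corollary 1 gives it an exact role: it always leaves enough room to cancel the loss from a single donor, and it has nothing to spare in the limit at the response rates $1,\frac12,\frac13,\ldots$.

This does not make the CM estimator itself efficient. The unrestricted component must favor the donors that the other component underuses. If it is fixed at the class mean in Theorem 1, the smallest variance of the loads is $(1-\lambda)^2\psi_k(r,0)$.

**Corollary 2.** *Assume (S) and (P), and let all $\lambda_i=0$. Efficiency is attainable if and only if, almost surely on $\{\sigma^2(X)>0\}$,*
$$\frac{p(X)}{1-p(X)}\in(0,k-1]\cup\left\{k-1+\frac1a:a=1,2,\ldots\right\}\cup\{\infty\}. \tag{2.13}$$
*In every case,*
$$\Delta_{k,0}\le\frac1{4k(k+1)}E\left\{\frac{\sigma^2(X)}{p(X)}\right\}, \tag{2.14}$$
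*with equality when $p\equiv(2k+1)/(2k+2)$.*

Two donors therefore suffice at all response rates up to $\frac12$, and at the isolated rates $\frac23,\frac35,\frac47,\ldots$. They suffice at no other rate below one.

The factor in (2.14) is 12.5%, 4.2% and 1.25% for $k=1,2,4$. The first figure is the classical one for a single imputation class (see Kalton and Kish (1984)). The corresponding worst-case factor in (1.3) is $1/(2k)$, that is, 50%, 25% and 12.5%. It is approached at low response rates, where the unavoidable loss is zero for $k\ge2$.

## 3. Two Missing Data Patterns

We evaluate (2.8) in the two designs of Ning, Liou and Cheng (2019, Sec. 3). Both satisfy (H), so the bounds are attained. The values below are calculated from the formula, not simulated.

### 3.1. Case 1

The covariate is uniform on the unit square and $m$ is quadratic. On three regions with probabilities $0.18$, $0.64$ and $0.18$, the response rates are $0.7$, $0.2$ and $0.8$, and the conditional variances are $0.16$, $1$ and $0.16$. The ideal loads are $3/7$, $4$ and $1/4$. All three belong to $S_4$, so four donors give full efficiency without any mixing.

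Table 1. Excess over $\sigma^2_{\rm eff}$ in Case 1.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| CM, from the formula reported by its authors | 0.658 | 0.247 | 0.146 | 0.103 |
| Bound with $\lambda=0$ | 0.0093 | 0.0021 | 0.0005 | 0 |
| Bound with $\lambda=p$ | 0 | 0 | 0 | 0 |

### 3.2. Case 2

Here $X\sim0.3U(-3,0)+0.7U(0,4)$, $m$ is linear, $\sigma^2=1$, and the response odds are $e^x$. By (2.13), efficiency without mixing is attainable exactly when $k-1\ge e^4$, that is, $k\ge56$. The loss is small long before that point, since (2.5) gives
$$\Delta_{4,0}\le P(X>\log3)/64<0.008.$$
With $\lambda=p$, one donor suffices. For $k\ge2$, the region $x<0$, where responses are scarce, contributes nothing to $\Delta_{k,0}$.

## 4. Application to Matching

Let $T$ be a binary treatment with potential outcomes $Y(1)$ and $Y(0)$, and let $e(x)=P(T=1\mid X=x)$. Imputing the missing outcome in each arm and subtracting the two means gives a matching estimator of $E\{Y(1)-Y(0)\}$.

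**Corollary 3.** *Suppose that $T$ is independent of $(Y(0),Y(1))$ given $X$, that $\eta\le e(X)\le1-\eta$ for some $\eta>0$, and that (H) holds for both potential outcomes. Fix an integer $k\ge1/\eta$. Apply the construction of Section 2.3 to each arm, with $\lambda_i=0$ and pilot (2.11). Each unit is then matched to a convex combination of at most $k$ units of the other arm, and the estimator attains the efficiency bound of Hahn (1998).*

Neither a growing number of matches nor a regression bias correction is needed, whatever the fixed dimension $d$.

## 5. Discussion

The loss of order $1/k$ in nearest neighbor imputation comes mainly from uneven use of donors. The limit on their number costs only $\Delta_{k,\lambda}$. This is $O(k^{-2})$, vanishes under (2.13), and always vanishes at the mixing weight of (1.4).

The lower bound concerns local weights that do not use the responses. It does not cover donor selection balanced on an observed item. The attaining imputation generally gives up the nearest donors, and it may serve a vanishing fraction of recipients from outside their own cells. Theorem 1 is exact, but the later results are first-order and do not indicate how to choose $\ell$ and $b$ in a given sample. We have not determined the best variance when each recipient must use its $k$ nearest donors and only the fractions can be chosen.

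## Appendix

### Proof of Theorem 1

*Lower bound.* The loads have mean $r$. If $Z$ is constant, (2.7) is Jensen's inequality, so suppose that (2.6) applies.

Put $K_j=\sum_i\alpha_{ij}$, and join recipient $i$ to donor $j$ when $\alpha_{ij}>0$. Every connected component of this graph contains a donor. A component with $a$ recipients and $q$ donors has at least $a+q-1$ edges and at most $ka$ edges, so $q\le q_a$. The mean of $K_j$ over its donors is $a/q$. This equals $s_a$ if $q=q_a$. Otherwise $1\le q\le(k-1)a$, so $k\ge2$ and $a/q\ge1/(k-1)$. Hence every component mean lies in $S_k$.

Subtracting an affine function from $\phi$ changes both sides of (2.7) equally. We may thus assume $\phi\ge0=\phi(\tau)$. The function
$$\chi(z)=\phi\big(\max\{\tau,(1-\lambda)z\}\big)$$
is convex, with $\chi(s_-)=0$ and $\chi(s_+)=\phi(u)$. Consequently,
$$\chi(z)\ge\phi(u)\frac{z-s_-}{s_+-s_-}\qquad\text{for }z\notin(s_-,s_+). \tag{A.1}$$
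Since $L_j\ge(1-\lambda)K_j$, we have $\phi(L_j)\ge\chi(K_j)$. Apply Jensen's inequality to $\chi$ in each component, and then (A.1) at the component mean. Summing gives $n_1^{-1}\sum_j\phi(L_j)\ge\pi\phi(u)=E\phi(Z)$.

*Attainment.* The case $n_0=0$ is trivial. Suppose first that $0<r\in S_k$, and let $\alpha_{ij}$ be the length of
$$(i-1,i)\cap((j-1)r,jr).$$
The row sums are one and all $K_j=r$. The number of donors of recipient $i$ is one more than the number of integers in $((i-1)/r,i/r)$.

If $1/r\le k-1$, there are at most $k-1$ such integers. If $1/r=k-1+1/a$, put $f=\lfloor(i-1)/a\rfloor$, so that $i/a\le f+1$. The interval is then contained in $\big((i-1)(k-1)+f,\ i(k-1)+f+1\big)$, which contains $k-1$ integers. In both cases at most $k$ donors are used.

Now suppose $s_a<r<s_{a+1}$. The integers
$$U=(a+1)n_1-q_{a+1}n_0,\qquad V=q_an_0-an_1$$
are positive. From $(a+1)q_a-aq_{a+1}=1$ we obtain
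$$(n_0,n_1)=U(a,q_a)+V(a+1,q_{a+1}).$$
Split the class into these $U+V$ groups and use the preceding construction in each. Then every $K_j$ equals $s_-$ or $s_+$. Their mean is $r$, so a fraction $\pi$ equal $s_+$.

Finally, prescribe $L_j=r$ for all $j$ if $Z$ is constant. Otherwise prescribe $L_j=u$ where $K_j=s_+$, and $L_j=\tau$ where $K_j=s_-$. In each case $L_j\ge(1-\lambda)K_j$ and $\sum_jL_j=n_0$. If $\lambda=0$, this forces $L_j=K_j$. If $\lambda>0$, the choice $\gamma_{ij}=\{L_j-(1-\lambda)K_j\}/(\lambda n_0)$ produces the prescribed loads. $\square$

### Proof of Theorem 2

Write
$$v^*=E\{\sigma^2/p\}+\Delta_{k,\lambda}=E\big[\sigma^2p\{(1+r)^2+\psi_k(r,\lambda)\}\big],$$
with all functions evaluated at $X$.

*Step 1: one set.* Let $C$ be a Borel set with $\rho_C=P(X\in C,\delta=1)>0$. Put $r_C=P(X\in C,\delta=0)/\rho_C$ and $\lambda_C=\sup_C\lambda$, and let $\mathcal R_C$ be the donors in $C$. Let $\phi_C(z)=(1+z)^2$ for $z\le r_C+2$, continued by its tangent beyond that point. We claim that
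$$\frac1n\sum_{j\in\mathcal R_C}\phi_C(L_j)\ge\rho_C\{(1+r_C)^2+\psi_k(r_C,\lambda_C)\}-o_p(1). \tag{A.2}$$

Keep only the rows $c_{i\cdot}$ with $X_i\in C$. In each, move the weight outside $\mathcal R_C$ to the largest entry inside $\mathcal R_C$. This does not decrease the sum of the $k$ largest entries. Moving a further mass of at most $|\lambda_i-\lambda(X_i)|$ makes that sum at least $1-\lambda_C$.

We now have a $k$-donor mixture within $C$ with common weight $\lambda_C$. By (L) and (M), its loads $L_j'$ satisfy $\sum_{\mathcal R_C}|L_j'-L_j|=o_p(n)$. The ratio of recipients to donors in $C$ tends to $r_C$, and $|\mathcal R_C|/n\to\rho_C$. Apply (2.7) to the $L_j'$. With probability tending to one, the corresponding $Z$ is at most $r_C+2$. Since $\phi_C$ is Lipschitz on $[0,\infty)$ and $\psi_k$ is continuous, (A.2) follows.

*Step 2: many sets.* Let $Y'$ be a conditionally independent copy of $Y$ given $X$. For integers $l\ge1$, let
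$$\Omega_l=\{x:r(x)\le l,\ \sigma^2(x)\le l,\ P(|Y-Y'|>1/l\mid X=x)\ge1/l\}.$$
Up to a null set, these sets increase to $\{\sigma^2>0\}$. Partition $\Omega_l$ into finitely many Borel sets $C$ on which $r$, $\sigma^2$ and $\lambda$ each vary by at most $1/l$. Discard null sets, and put $\sigma_C^2=\inf_C\sigma^2$.

The number $r_C$ is a weighted average of $r$ over $C$. Fatou's lemma and the continuity of $\psi_k$ therefore give
$$\liminf_{l\to\infty}\sum_C\sigma_C^2\rho_C\{(1+r_C)^2+\psi_k(r_C,\lambda_C)\}\ge v^*.$$
Given $v<v'<v^*$, we can thus fix $l$ so that, by (A.2),
$$P\Big\{\frac1n\sum_C\sigma_C^2\sum_{j\in\mathcal R_C}\phi_C(L_j)\ge v'\Big\}\to1. \tag{A.3}$$
Now $\phi_C(z)\le(1+z)^2$, and $nVar(\hat\mu\mid\mathcal F_n)=n^{-1}\sum_{\mathcal R}(1+L_j)^2\sigma^2(X_j)$. This proves (i).

*Step 3: regularity controls large loads.* Suppose $\hat\mu$ is regular. Given $\mathcal F_n$, draw independent copies $Y_j'$ of the responses, and put $U_j=n^{-1/2}(1+L_j)(Y_j-Y_j')$. Then $\sum_{\mathcal R}U_j$ is a difference of two tight sequences, so it is $O_p(1)$.

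Given $\mathcal F_n$ and all $|U_j|$, the signs of the nonzero $U_j$ are independent and symmetric. By the Paley–Zygmund inequality, $(\sum U_j)^2\ge\frac12\sum U_j^2$ with conditional probability at least $1/12$. Hence $\sum U_j^2=O_p(1)$.

Let $\Lambda_n=n^{-1}\sum(1+L_j)^2$, summed over the donors in $\Omega_l$. Let $\Lambda_n'$ be the same sum restricted to $|Y_j-Y_j'|>1/l$. Then $0\le\Lambda_n'\le\Lambda_n$ and $E(\Lambda_n'\mid\mathcal F_n)\ge\Lambda_n/l$, so
$$P\{\Lambda_n'\ge\Lambda_n/(2l)\mid\mathcal F_n\}\ge1/(2l).$$
Since $\Lambda_n'\le l^2\sum U_j^2$, it follows that $\Lambda_n=O_p(1)$.

*Step 4: a normal component.* Let $0\le v<v^*$. Choose $M_n\to\infty$ with
$$M_n\le n^{1/8},\qquad M_n^2E(\varepsilon^2;|\varepsilon|>n^{1/4})\to0.$$
Each $\phi_C$ grows at most linearly. Donors with $1+L_j>M_n$ therefore contribute $O(\Lambda_n/M_n)=o_p(1)$ to the sum in (A.3).

For the other donors, consider the variables $n^{-1/2}(1+L_j)\varepsilon_j$. Their conditional variances given $\mathcal F_n$ sum to at least $v$ with probability tending to one. Their conditional Lindeberg sum at level $\eta>0$ has expectation at most $M_n^2E(\varepsilon^2;|\varepsilon|>\eta n^{3/8})\to0$. In particular, the largest conditional variance is $o_p(1)$.

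Take these donors in index order until the variances first sum to at least $v$, or the list ends. This defines an $\mathcal F_n$-measurable set $\mathcal J_n$. By Lindeberg's theorem,
$$A_n=n^{-1/2}\sum_{j\in\mathcal J_n}(1+L_j)\varepsilon_j\quad\text{satisfies}\quad E(e^{izA_n}\mid\mathcal F_n)\to e^{-vz^2/2} \tag{A.4}$$
in probability. If $v^*=0$, take $v=0$ and $\mathcal J_n=\emptyset$. Statement (A.4) also holds under $P_{n,g}$, because these laws are contiguous to $P$ and leave the conditional law of the responses unchanged.

*Step 5: convolution.* Fix a bounded $g$ with mean zero and $Eg^2>0$, and consider the model $dP_\theta=\{1+\theta g(X)\}dP$. In this model $m$ and $\sigma^2$ are known, so $\tilde\mu=\hat\mu-n^{-1/2}A_n$ is an estimator. Given $\mathcal F_n$, it depends only on responses outside $\mathcal J_n$ and is independent of $A_n$.

Let $\hat G$ be the characteristic function of $G$. By (A.4) and Lévy's continuity theorem, $\tilde\mu$ is regular in this model, with limiting characteristic function $\hat G(z)e^{vz^2/2}$.

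Hájek's convolution theorem (van der Vaart (1998, Thm. 8.8)) states that, in a model differentiable in quadratic mean with information $I>0$, the limit law of a regular estimator of a parameter with derivative $\dot\mu$ has $N(0,\dot\mu^2/I)$ as a convolution factor. Randomized estimators are covered by appending an independent uniform variable to each observation. Here $I=Eg^2$ and $\dot\mu=E(gm)$. Therefore
$$\hat G(z)\exp\left[\frac{z^2}2\left\{v+\frac{\{E(gm)\}^2}{Eg^2}\right\}\right]$$
is a characteristic function. Let $v\uparrow v^*$ and $g\to m-\mu$ in $L^2$. If $m(X)$ is constant, omit the term involving $g$. The limit
$$\hat G(z)\exp\{z^2(\sigma^2_{\rm eff}+\Delta_{k,\lambda})/2\}$$
is continuous, so it is a characteristic function. This proves (2.9). $\square$

### Proof of Theorem 3

**Lemma 1** (pivotal rounding). *If $x_1,\ldots,x_q$ have an integer sum, there are random $\xi_j\in\{\lfloor x_j\rfloor,\lceil x_j\rceil\}$ with the same sum such that $E\xi_j=x_j$ and $Var(\sum g_j\xi_j)\le\frac12\sum g_j^2$ for all real $g_j$.*

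*Proof.* As long as some coordinate is not an integer, at least two are not. Add $(\zeta,-\zeta)$ to two of them. Here $\zeta$ has mean zero and takes the two extreme values that keep both coordinates in their unit intervals. Each step makes another coordinate an integer, and the process is a martingale. A step on coordinates $j,j'$ adds
$$\zeta^2(g_j-g_{j'})^2\le2\zeta^2(g_j^2+g_{j'}^2)$$
to the quadratic variation of the weighted sum. The variance is thus at most $2\sum g_j^2Var(\xi_j)\le\frac12\sum g_j^2$. $\square$

We also use the following approximation. If $\nu$ is a finite Borel measure and $g\in L^q(\nu)$ with $q=1$ or $2$, there are functions $g_n$, constant on cells, with $g_n\to g$ in $L^q(\nu)$. This holds because compactly supported continuous functions are dense. If $0\le g\le1$, we may take $0\le g_n\le1$.

*Step 1: rounding preserves (P).* Let $\mathcal E$ be the set of donors left over when the blocks of size $b$ are formed. For every $M>0$, at most $n/M$ loads exceed $M$. Hence
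$$|\mathcal E|\le Jb(Mb+1)+n/M,$$
and $|\mathcal E|=o(n)$ uniformly over samples. The twice-rounded loads $\tilde t_j$ satisfy $\sum|\tilde t_j-t_j|\le n/b+|\mathcal E|=o(n)$.

Apply Lemma 1 to each rounding, conditionally on the data and the preceding steps. This gives
$$E\Big\{n^{-1/2}\sum_{\mathcal R}(\tilde t_j-t_j)Y_j\Big\}^2\le\frac{EY^2}{2b^2}+\frac1{2n}E\sum_{j\in\mathcal E}Y_j^2\to0,$$
where the last term is handled by truncating $Y^2$. Thus the $\tilde t_j$ satisfy (P), and we denote them by $t_j$ from now on.

*Step 2: locality.* Let $d_n$ be the number of recipients allotted to a cell other than their own. Since $\delta r(X)-(1-\delta)=\delta/p(X)-1$,
$$d_n\le\sum_{\mathcal R}|t_j-r(X_j)|+\sum_{\text{cells }C}\Big|\sum_{i:X_i\in C}\Big\{\frac{\delta_i}{p(X_i)}-1\Big\}\Big|.$$
Split the inner sums according to whether $p(X_i)\ge\eta$. By the Cauchy–Schwarz inequality, the last term has expectation at most $(Jn/\eta)^{1/2}+2nP\{p(X)<\eta\}$. As $\eta$ is arbitrary, $d_n=o_p(n)$.

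For $g=1_A$, with approximations $g_n$ in $L^1(P_X)$,
$$\sum_{i,j}c_{ij}|g(X_i)-g(X_j)|\le d_n+\sum_{\mathcal N}|g-g_n|(X_i)+\sum_{\mathcal R}L_j|g-g_n|(X_j).$$
Theorem 1 gives $L_j\le1+t_j\le1/p(X_j)+|t_j-r(X_j)|$. Also $E\{\delta|g-g_n|/p\}=E|g-g_n|\to0$. This proves (L).

*Step 3: the block variances.* For $j\in B$, put $\psi_j=\psi_k(t_B,\lambda_B)$. We show that
$$\frac1n\sum_{\mathcal R}\big|\psi_j-\psi_k\{r(X_j),\lambda(X_j)\}\big|=o_p(1). \tag{A.5}$$
Let $\bar\lambda_n$ be a cellwise constant approximation to $\lambda$ in $L^1(P_X)$. Because of the sorting, the ranges of the $\lambda_i$ over the runs in one cell sum to at most one. If $t_B\ge\eta$, then $|B|/N_B\le1/\eta$. Comparing $\lambda_B$ with the average over its run gives
$$\sum_{B:\,t_B\ge\eta}\ \sum_{j\in B}|\lambda_B-\bar\lambda_n(X_j)|\le bJ+\frac1\eta\Big\{d_n+\sum_{\mathcal N}|\lambda_i-\bar\lambda_n(X_i)|\Big\}=o_p(n).$$
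By this bound, (P), and the uniform continuity of $\psi_k$ on compact sets, donors with $\eta\le t_j\le1/\eta$ contribute $o_p(1)$ to (A.5). Donors with $t_j<\eta$ contribute at most $\eta+o_p(1)$, since $\psi_k(r,\lambda)\le r$. Donors with $t_j>1/\eta$ number at most $\eta n$, and $\psi_k\le1/4$. Letting $\eta\downarrow0$ proves (A.5).

*Step 4: the load deviations.* Put $D_j=L_j-t_j$. By Theorem 1,
$$|D_j|\le1,\qquad\sum_{j\in B}D_j=0,\qquad\sum_{j\in B}(D_j^2-\psi_j)=0.$$
Suppose $E\{\delta|g(X)|\}<\infty$. Neither $\sum D_jg(X_j)$ nor $\sum(D_j^2-\psi_j)g(X_j)$ changes when $g$ is replaced by $g-g_n$. Both sums are therefore $o_p(n)$. Together with (A.5) and truncation of $g$, this gives
$$\frac1n\sum_{\mathcal R}D_jg(X_j)\to0,\qquad\frac1n\sum_{\mathcal R}D_j^2g(X_j)\to E\{p\,g\,\psi_k(r,\lambda)\} \tag{A.6}$$
in probability.

Let $m_n$ be a cellwise constant approximation to $m$ in $L^2(P_X)$, and let $\bar m_B$ be the average of $m(X_j)$ over $B$. If $|B|\ge2$, the random ordering gives $\sum_BD_jm(X_j)$ mean zero and variance
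$$\frac{|B|}{|B|-1}\psi_k(t_B,\lambda_B)\sum_B\{m(X_j)-\bar m_B\}^2\le\frac12\sum_B(m-m_n)^2(X_j).$$
If $|B|=1$, then $D_j=0$. The orderings are independent, so $n^{-1/2}\sum D_jm(X_j)=o_p(1)$. By (P),
$$\sqrt n(\hat\mu-\mu)=n^{-1/2}\sum_{i=1}^n\varphi(O_i)+W_n+o_p(1),\qquad W_n=n^{-1/2}\sum_{\mathcal R}D_j\varepsilon_j. \tag{A.7}$$

*Step 5: the limit law.* Let $h(O)$ be square integrable with mean zero. Put $h_0=E(h\mid X,\delta)$ and $h_1=h-h_0$, so that $h_1=0$ when $\delta=0$. Given $\mathcal F_n$, which includes the randomization in the construction, the terms of
$$n^{-1/2}\sum_{\mathcal R}\{h_1(O_j)+D_j\varepsilon_j\}$$
are independent and centered. By (A.6), their total conditional variance tends to $Eh_1^2+\Delta_{k,\lambda}$. The Lindeberg condition holds because the $j$th term is bounded by $n^{-1/2}\{|h_1(O_j)|+|\varepsilon_j|\}$.

The sum $n^{-1/2}\sum_ih_0(X_i,\delta_i)$ is $\mathcal F_n$-measurable and asymptotically normal. Conditioning characteristic functions on $\mathcal F_n$ yields
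$$n^{-1/2}\sum_ih(O_i)+W_n\to N(0,Eh^2+\Delta_{k,\lambda}).$$
As $h$ is arbitrary, the Cramér–Wold device shows that $W_n$ is asymptotically $N(0,\Delta_{k,\lambda})$ and independent of any finite collection of such sums.

With (A.7), this proves (2.10) and the final assertion of the theorem. Since $E\{\varphi(O)g(X)\}=E(gm)=\sqrt n(\mu_{n,g}-\mu)$, Le Cam's third lemma gives regularity. The same argument applies along every smooth submodel for which $\varphi$ is a gradient of $\mu$. $\square$

### Proof of Proposition 1

We may assume $P(\delta=0)>0$. The space $\mathcal H$ is separable, has a bounded kernel, and contains the constants and all smooth compactly supported functions. Write $\Phi(x)=\kappa(x,\cdot)$, $\langle f,g\rangle_n=n^{-1}\sum_{\mathcal R}f_jg_j$, and
$$I(t)=n^{-1/2}\Big\{\sum_{\mathcal R}t_j\Phi(X_j)-\sum_{\mathcal N}\Phi(X_i)\Big\}.$$
Functions are identified with their values at the donors. Before rescaling, $t$ minimizes $\|I(t)\|_{\mathcal H}^2+\|t\|_n^2$ over nonnegative vectors.

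We have $I(r)=n^{-1/2}\sum_i\xi_i$, where $\xi=\{\delta/p(X)-1\}\Phi(X)$. By (H), $\xi$ is centered and $E\|\xi\|_{\mathcal H}^2<\infty$. The operator
$$\Gamma g=E[\{1-p(X)\}g(X)\Phi(X)]$$
on $\mathcal H$ is self-adjoint, nonnegative and of finite trace. Let $e_l$ be its orthonormal eigenvectors with eigenvalues $\nu_l>0$. If $\Gamma g=0$, then $g(X)=0$ almost surely on $\{p(X)<1\}$, and so $\langle\xi,g\rangle_{\mathcal H}=0$ almost surely. Thus $I(r)=\sum_lz_{nl}e_l$ almost surely, where $z_{nl}=\langle I(r),e_l\rangle_{\mathcal H}$.

For fixed $q$, put
$$f_n=\sum_{l\le q}z_{nl}e_l/\nu_l,\qquad t_j^*=r(X_j)\{1-n^{-1/2}f_n(X_j)\}.$$
Since $\sup|f_n|=O_p(1)$, the vector $t^*$ is nonnegative with probability tending to one, and $\|t^*\|_n^2=\|r\|_n^2+o_p(1)$. The law of large numbers in $\mathcal H$, applied for each $l\le q$, gives
$$I(t^*)=I(r)-\Gamma f_n+o_p(1)=\sum_{l>q}z_{nl}e_l+o_p(1).$$
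The last sum has expected squared norm $\sum_{l>q}E\langle\xi,e_l\rangle_{\mathcal H}^2$. This does not depend on $n$ and tends to zero as $q\to\infty$. Comparing $t$ with $t^*$, we obtain
$$\|I(t)\|_{\mathcal H}^2+\|t\|_n^2\le\|r\|_n^2+o_p(1). \tag{A.8}$$

In particular, $\|I(t)\|_{\mathcal H}$ and $\|t-r\|_n$ are $O_p(1)$. For every $g\in\mathcal H$,
$$\langle t-r,g\rangle_n=n^{-1/2}\langle I(t)-I(r),g\rangle_{\mathcal H}=o_p(1).$$
The space $\mathcal H$ is dense in $L^2(p\,dP_X)$, which contains $r$. Hence $\langle t-r,r\rangle_n=o_p(1)$, and (A.8) gives
$$\|I(t)\|_{\mathcal H}^2+\|t-r\|_n^2=o_p(1).$$

This proves the first limit in (P). For the second, note that
$$n^{-1/2}\Big\{\sum_{\mathcal R}(1+t_j)Y_j-n\mu-\sum_i\varphi(O_i)\Big\}=\langle I(t),m\rangle_{\mathcal H}+n^{-1/2}\sum_{\mathcal R}\{t_j-r(X_j)\}\varepsilon_j.$$
Both terms are $o_p(1)$, the second because $\sigma^2$ is bounded. Finally, $\sum t_j-|\mathcal N|=\sqrt n\langle I(t),1\rangle_{\mathcal H}=o_p(\sqrt n)$. The rescaling factor is therefore $1+o_p(n^{-1/2})$ and affects neither limit. $\square$

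### Proofs of the Corollaries

By Theorems 2 and 3, efficiency is attainable exactly when $\Delta_{k,\lambda}=0$. By (2.4), $\psi_k(r,\lambda)=0$ exactly when $\lambda\ge\lambda_k^*(p)$. This gives the criterion in Corollary 1.

For (i), $s_+<r+1$ implies $1-r/s_+<1/(1+r)=p$. For (ii), $r\downarrow j-1$ and $s_+=j$ as $p\uparrow1/j$. For (iii), note that $\lambda_k^*(p)=1-kr\to1$ as $p\uparrow1$. A concave majorant $f$ is nonnegative, so $f(p)\ge(p/p')f(p')$ for $p<p'<1$. Letting $p'\uparrow1$ gives $f(p)\ge p$, and (i) completes the proof.

In Corollary 2, (2.13) restates $r(X)\in S_k$. For $r\notin S_k$, maximizing a quadratic in $p$ gives
$$p^2\psi_k(r,0)=\{1-(1+s_-)p\}\{(1+s_+)p-1\}\le\frac{(s_+-s_-)^2}{4(1+s_-)(1+s_+)}\le\frac1{4k(k+1)}.$$
The last step uses $s_+-s_-\le1/k\le s_+$. Equality holds for $s_-=0$, $s_+=1/k$ and $p=(2k+1)/(2k+2)$. This proves (2.14).

In Corollary 3, the response probabilities of the two arms are $e$ and $1-e$. Both are at most $1-1/k$, so $\Delta_{k,0}=0$ in each arm. By Proposition 1 and Theorem 3, both estimated means are asymptotically linear with the influence functions (1.2). Their difference is the efficient influence function of the average treatment effect. $\square$
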